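\documentclass[11pt, a4paper]{article}

\usepackage{amsthm, amsmath, amssymb, booktabs, natbib}
\usepackage[left = 2.5cm, right = 2.5cm, top = 2.5cm, bottom = 3cm]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Fr}{\mathrm{Fr}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Design-free finiteness and shrinkage bounds for \\
  Jeffreys-prior penalized logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Logistic regression estimates are known to be finite when the
  likelihood is penalized by a positive power of the Jeffreys prior.
  That property is strengthened here to a matrix inequality. At every
  global maximizer of the penalized likelihood, the Fisher information
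  is at least a constant multiple of the leverage-weighted
  cross-product matrix of the covariates. The constant is free of the
  design, the responses, the sample size and the number of parameters.
  It can be taken as $1/32$ for Firth's reduced-bias estimator, and it
  is within a factor of seven of the best possible for every power of
  the prior. As a consequence, the largest value that an estimate can
  take on any given finite set of covariate vectors is an explicit
  multiple of the logarithm of the sample size, up to a bounded term,
  and the largest standard error is bounded and is determined up to a
  factor of $\sqrt 7$. The inequality extends to multinomial logit and
  Poisson log-linear models. Among the five usual binomial links, all
  of which give finite estimates, only the logit gives bounded
  standard errors. \\
  \noindent Keywords: \textit{bias reduction}; \textit{data
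    separation}; \textit{empirical logit}; \textit{Fisher
    information}; \textit{leverage}; \textit{penalized likelihood};
  \textit{Wald interval}
\end{abstract}

\section{Introduction}

Logistic regression is often fitted to data so sparse that the
likelihood alone does not determine useful estimates. Let
$y_1, \ldots, y_n$ be independent binomial counts with totals
$m_i \ge 1$ and success probabilities $\pi_i$, and write
$N = \sum_i m_i$ for the number of trials. The covariate vectors
$x_1, \ldots, x_n \in \Re^p$ are the rows of a matrix $X$ of rank $p$,
and the model is
\begin{equation}
  \label{model}
  \pi_i = G(\eta_i), \qquad G(\eta) = \frac{e^\eta}{1 + e^\eta},
  \qquad \eta_i = o_i + x_i^\top \beta \qquad (i = 1, \ldots, n),
\end{equation}
where the $o_i$ are known offsets, usually zero. The log-likelihood and
the Fisher information are
\[
  l(\beta) = \sum_{i=1}^n \{ y_i \log \pi_i + (m_i - y_i)\log(1 - \pi_i) \},
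  \qquad
  F(\beta) = \sum_{i=1}^n w_i(\beta)\, x_i x_i^\top ,
\]
with $w_i(\beta) = m_i\, \omega(\eta_i)$ and $\omega = G(1 - G)$.

\citet{albert1984} showed that $l$ has no maximizer when the data are
separated. \citet{firth1993} reduced the asymptotic bias of maximum
likelihood by maximizing instead
\begin{equation}
  \label{pen}
  l^\dagger(\beta) = l(\beta) + a \log |F(\beta)|
\end{equation}
with $a = 1/2$, which is penalization by the Jeffreys prior, and
\citet{heinze2002} recommended that estimator as a remedy for
separation. The theoretical basis for the recommendation is the
finiteness theorem of \citet[Theorem~1 and Corollary~1]{kosmidis2021}:
the determinant $|F(\beta)|$ vanishes as $\beta$ diverges, so that any
maximizer $\tilde\beta$ of~\eqref{pen} is finite, for every $a > 0$.
\citet{ogawa2023} completed the argument by proving that the
determinant vanishes uniformly over directions, which shows that
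maximizers exist and form a bounded set.

These results concern one data set at a time, and they give little
control over the size of $\tilde\beta$ or of its standard errors.
Without offsets, the comparison
$l^\dagger(\tilde\beta) \ge l^\dagger(0)$ used in the existence proof
gives $|F(\tilde\beta)| \ge 2^{-N/a}|F(0)|$. This allows the estimates
to grow linearly in $N$ and the standard errors to grow exponentially.
Much more is true of a saturated model, where $n = p$. There the
penalty adds $a$ successes and $a$ failures to each observation, as in
the empirical logit of \citet{haldane1956} and \citet{anscombe1956},
so that
\begin{equation}
  \label{haldane}
  \pi_i(\tilde\beta) = \frac{y_i + a}{m_i + 2a}, \qquad
  w_i(\tilde\beta) \ge \frac{a m_i (m_i + a)}{(m_i + 2a)^2},
\end{equation}
with equality if $y_i \in \{0, m_i\}$. The fitted logits are then at
most logarithmic in the totals, and their standard errors are bounded.
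It is natural to ask whether the penalty gives the same protection in
every design. Example~\ref{three} shows that such protection does not
follow from the absence of separation, or from the penalized score
equations.

\begin{example}
  \label{three}
  Take $\eta_1 = \beta_1$, $\eta_2 = \beta_1 + \beta_2$ and
  $\eta_3 = \beta_1 - \beta_2$, with totals $(M, 1, 1)$ and responses
  $(M, 0, 0)$. The maximum likelihood estimate is finite. It has
  $\beta_2 = 0$ and all fitted probabilities equal to $M/(M+2)$, and
  the estimated variance for $\beta_2$ is $(M+2)^2/(4M)$. For
  $a = 1/2$ the function $l^\dagger$, which is even in $\beta_2$, has a
  stationary point with $\beta_2 = 0$ and all probabilities equal to
  $(M+1)/(M+4)$. The estimated variance there is
  $(M+4)^2/\{6(M+1)\}$. Both standard errors diverge like $M^{1/2}$.
  At a global maximizer of $l^\dagger$, however,
  Corollary~\ref{cor:se} below shows that the standard error for
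  $\beta_2$ is at most $8$, whatever the value of $M$.
\end{example}

This paper proves that global maximizers of~\eqref{pen} behave in every
design as they do in the saturated one, apart from a numerical factor.
The assumption is the same as in the finiteness theorem, namely that
$X$ has rank $p$. Section~\ref{sec:logit} gives a lower bound for
$F(\tilde\beta)$, and derives from it bounds of the correct order for
standard errors, fitted probabilities and estimates. We know of no
earlier bounds of this kind for general designs.

Section~\ref{sec:links} determines which of these properties hold for
the other links studied by \citet{kosmidis2021}.
Section~\ref{sec:multi} treats multinomial and Poisson responses, for
which the same penalty has been proposed as a remedy for separation by
\citet{bull2002} and \citet{joshi2022}. All proofs are in the
Supplementary Material at the end of the paper.

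\section{Logistic regression}
\label{sec:logit}

\subsection{Preamble}

From now on $\tilde\beta$ is any global maximizer of~\eqref{pen};
uniqueness is not assumed. In the statements of results, $\pi_i$ and
$w_i$ are evaluated at $\tilde\beta$, as are the leverages and the
standard errors,
\[
  h_i = w_i\, x_i^\top F(\tilde\beta)^{-1} x_i , \qquad
  s(c) = \{c^\top F(\tilde\beta)^{-1} c\}^{1/2} \quad (c \in \Re^p).
\]
The leverages lie in $[0,1]$ and sum to $p$. We write $A \preceq A'$
when $A' - A$ is positive semidefinite, and put $m_* = \min_i m_i$.

A \emph{basis} is a set $B$ of $p$ indices for which the corresponding
rows of $X$ form an invertible matrix $X_B$. Define
\[
  R_1(c) = \max_B \| X_B^{-\top} c \|_1 , \qquad
  R_2(c) = \max_B \| X_B^{-\top} c \|_2 .
\]
The vector $X_B^{-\top}c$ holds the coefficients of $c$ as a linear
combination of the rows in $B$. Hence $R_1(c)$ and $R_2(c)$ depend on
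the design only through its set of distinct rows.

\subsection{Finiteness}

The main result is the following quantitative form of the finiteness
theorem.

\begin{theorem}
  \label{th:main}
  Let $X$ have rank $p$, let $a > 0$, and put $C = 7/a + 18/m_*$. Then
  $l^\dagger$ attains its supremum, and every global maximizer
  satisfies
  \begin{equation}
    \label{main}
    \sum_{i} h_i\, x_i x_i^\top \preceq C\, F(\tilde\beta).
  \end{equation}
  For any values of $a$, $p$ and $m_*$, a constant for which
  \eqref{main} always holds must be at least $1/a + 3/m_*$, and hence
  larger than $C/7$.
\end{theorem}

For the reduced-bias estimator, $C \le 32$. Both sides of~\eqref{main}
are weighted sums of the same matrices $x_i x_i^\top$. The weights on
the right can all be exponentially small when $\beta$ is large,
whereas the leverages on the left are always an average of indicator
vectors of bases. This gives bounds that do not involve the responses.

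\begin{corollary}
  \label{cor:se}
  In the setting of Theorem~\ref{th:main},
  \[
    |F(\tilde\beta)| \ge C^{-p} \min_B |X_B|^2 , \qquad
    s(c)^2 \le C\, R_2(c)^2 \quad (c \in \Re^p).
  \]
\end{corollary}

For instance, if $X$ has integer entries, as it does in models built
from factors, then the eigenvalues of the information matrix at the
reduced-bias estimate have geometric mean at least $1/32$. In
Example~\ref{three}, $R_2(c)^2 = 2$ for $c = (0,1)^\top$, which gives
the bound of $8$ quoted there.

\subsection{Shrinkage}

\citet[\S~2.3]{kosmidis2021} describe shrinkage relative to maximum
likelihood, by showing that the determinant of the fitted information
increases with $a$. Inequality~\eqref{main} gives an absolute amount of
shrinkage. No design-free bound can apply to all the fitted
probabilities, because an observation with a remote covariate vector
can have a fitted probability arbitrarily close to zero or one. The
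next theorem shows that there are nevertheless enough moderate fitted
probabilities to determine every parameter.

\begin{theorem}
  \label{th:shrink}
  In the setting of Theorem~\ref{th:main}, the following hold.
  \begin{itemize}
  \item[i)] For every linear subspace $L$ of $\Re^p$ with dimension
    $p - k$,
    \[
      \sum_{i:\, x_i \notin L} m_i \pi_i (1 - \pi_i) \ge k/C .
    \]
  \item[ii)] There is a basis $B$ such that
    \[
      \sum_{i \in B} \frac{1}{\pi_i(1 - \pi_i)} \le C N .
    \]
  \end{itemize}
  In both parts, $C$ is within a factor of $7$ of the best constant.
\end{theorem}

Part ii) is the counterpart of~\eqref{haldane} for general designs.
Every reduced-bias fit has $p$ observations, with linearly independent
covariate vectors, whose fitted probabilities lie between $1/(32N)$ and
$1 - 1/(32N)$. Part i) with $L = \{0\}$ shows that the average of
$\pi_i(1 - \pi_i)$ over the $N$ trials is at least $p/(32N)$, however
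strong the signal in the data.

\subsection{Range of the estimator}

The preceding bounds have the correct order for each individual set of
covariate vectors and each linear combination of the parameters. Let
$\mathcal X$ be a finite set that spans $\Re^p$, and compute $R_1(c)$
and $R_2(c)$ from the bases contained in $\mathcal X$. Let
$\sup_{\mathcal X, N}$ denote the supremum over all data sets with at
most $N$ trials, no offsets, and a model matrix of rank $p$ whose rows
belong to $\mathcal X$, and over the corresponding global maximizers.
A data set need not use every element of $\mathcal X$.

\begin{theorem}
  \label{th:range}
  Let $C_a = 7/a + 18$. For every $\mathcal X$, every $c \in \Re^p$ and
  every $N \ge p$,
  \begin{align*}
    R_1(c) \log\left(1 + \lfloor N/p \rfloor / a\right)
    \;\le\; \sup_{\mathcal X, N} |c^\top \tilde\beta|
    &\;\le\; R_1(c) \log (C_a N), \\
    (1/a + 3)\, R_2(c)^2 \;\le\; \sup_{\mathcal X, N} s(c)^2
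    &\;\le\; C_a\, R_2(c)^2 .
  \end{align*}
\end{theorem}

The largest attainable estimate is therefore $R_1(c)\log N + O(1)$ as
$N$ grows, and the two bounds on the largest standard error differ by a
factor of less than $\sqrt 7$.

\citet[\S~2.2]{kosmidis2021} pointed out that finiteness forces
Wald-type intervals to miss sufficiently large parameter values.
Theorem~\ref{th:range} says how large. The interval
$c^\top\tilde\beta \pm z\, s(c)$ has coverage probability zero whenever
\[
  |c^\top \beta| > R_1(c)\log(C_a N) + z\, C_a^{1/2} R_2(c),
\]
and the coefficient of $\log N$ cannot be lowered. The length of the
interval is also bounded before any responses are seen. This quantifies
the warning of \citet[\S~7]{kosmidis2026} that a bounded interval from a
penalized fit need not reflect any concentration of the likelihood.

\section{Non-logistic link functions}
\label{sec:links}

\subsection{Preamble}

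Let $G: \Re \to (0,1)$ in~\eqref{model} now be a smooth function with
positive derivative $g$. The definitions of $l$, $F$ and $l^\dagger$
are unchanged, except that $\omega = g^2/\{G(1-G)\}$. As in
\citet[\S~3.2]{kosmidis2021}, we assume that $\omega(\eta) \to 0$ as
$|\eta| \to \infty$, which ensures finite estimates. All five links in
Table~\ref{tab} satisfy this assumption, but they differ with respect
to the stronger properties of Section~\ref{sec:logit}.

\begin{table}[t]
  \centering
  \caption{Properties of the global maximizers of~\eqref{pen}, for any
    fixed $a > 0$. The second column is due to \citet{kosmidis2021}.
    The third refers to Theorem~\ref{th:shrink}~i) with a constant
    depending only on $a$ and the link. The fourth refers to
    boundedness in $N$ for every fixed $\mathcal X$.}
  \label{tab}
  \medskip
  \begin{tabular}{lccc}
    \toprule
    Link & Finite estimates & Design-free shrinkage & Bounded standard errors \\
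    \midrule
    logit & yes & yes & yes \\
    cauchit & yes & yes & no \\
    probit & yes & no & no \\
    c-log-log & yes & no & no \\
    log-log & yes & no & no \\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Finiteness}

\begin{theorem}
  \label{th:fail}
  Fix $a > 0$. For each of the probit, complementary log-log, log-log
  and cauchit links, there is a sequence of data sets, with a fixed
  model matrix and no offsets, along which a standard error at the
  global maximizer tends to infinity. For the first three links,
  Theorem~\ref{th:shrink}~i) fails along that sequence for every
  constant $C$.
\end{theorem}

For the probit and complementary log-log links, the data of
Example~\ref{three} provide the sequence. Under those links a badly
fitted observation contributes substantial curvature to the
log-likelihood but almost no expected information. Two such
observations can hold the estimate at a point where $F$ is nearly
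singular.

\subsection{Shrinkage}

The first condition in the next theorem excludes that behaviour.

\begin{theorem}
  \label{th:links}
  Put $\varphi = \log\omega$, and suppose that there are positive
  constants $K_1$ and $K_2$ such that, on $\Re$,
  \begin{equation}
    \label{linkcond}
    \min\left[ (\log G)'', \{\log(1-G)\}'', \varphi'' \right] \ge -K_1 \omega ,
    \qquad
    \frac{\omega}{G(1-G)} \le K_2 \{ (\varphi')^2 + \omega \}.
  \end{equation}
  If $X$ has rank $p$, then parts i) and ii) of
  Theorem~\ref{th:shrink} hold with $C = K_2\{7K_1(1 + 1/a) + 1\}$. The
  cauchit link satisfies~\eqref{linkcond}.
\end{theorem}

\section{Multinomial and Poisson responses}
\label{sec:multi}

Suppose that observation $i$ consists of $m_i$ multinomial trials with
$J_i$ categories, whose probabilities $\pi_{ik}$ are proportional to
$\exp(o_{ik} + t_{ik}^\top\beta)$ for known $o_{ik}$ and $t_{ik}$. This
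form covers baseline-category and adjacent-category logit models,
conditional logistic regression, and Cox's partial likelihood without
ties. If $V_i(\beta)$ is the covariance matrix of $t_{ik}$ when $k$ is
drawn with probabilities $\pi_{ik}$, then
\[
  F(\beta) = \sum_i m_i V_i(\beta) = \sum_j w_j(\beta)\, x_j x_j^\top ,
  \qquad w_j = m_i \pi_{ik}\pi_{ik'}, \quad x_j = t_{ik} - t_{ik'},
\]
where $j$ runs over the triples $(i,k,k')$ with $k < k'$. Let $X$ have
rows $x_j$, and define leverages and bases as before. Put
$r = \max_i \rank(V_i)/m_i$. The rank of $V_i$ does not depend on
$\beta$ and is at most $\min(J_i - 1, p)$.

For a Poisson log-linear model,
$l(\beta) = \sum_i (y_i\eta_i - e^{\eta_i})$, and the weights in $F$
are the means $w_i = e^{\eta_i}$.

\begin{theorem}
  \label{th:multi}
  Let $X$ have rank $p$. Put $C = 7/a + 18r$ for the multinomial model
  and $C = 7/a$ for the Poisson model. In either case $l^\dagger$
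  attains its supremum. Every global maximizer
  satisfies~\eqref{main}, the bounds of Corollary~\ref{cor:se}, and
  $\sum_{x_j \notin L} w_j \ge (p - \dim L)/C$ for all subspaces $L$.
  In the multinomial model there is also a basis $B$ with
  \[
    \sum_{(i,k,k') \in B} \frac{1}{\pi_{ik}\pi_{ik'}}
    \le C \sum_i m_i \binom{J_i}{2}.
  \]
\end{theorem}

The linear dependence on $r$ is necessary. For a single trial with $J$
categories and unrestricted probabilities, $r = J - 1$ and $|F|$ is
proportional to $\prod_k \pi_k$. The fitted probabilities are then
$(y_k + a)/(1 + Ja)$, and
$h_j/w_j = 1/\pi_k + 1/\pi_{k'} > 1/a + J$ for every pair of
categories.

\section{Illustrations}

Consider first a Bradley--Terry model with a connected comparison graph
and one ability fixed at zero. The bases are the spanning trees. If
$c^\top\beta$ is the difference between the abilities of two teams,
then $X_B^{-\top}c$ is the signed indicator of the path joining them in
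the tree $B$. Hence $R_1(c) = R_2(c)^2 = \ell$, where $\ell$ is the
length of the longest simple path between the two teams. For any
outcomes of the $N$ games, the reduced-bias estimate of the difference
is at most $\ell\log(32N)$ in absolute value, and its estimated
variance is at most $32\ell$. Moreover, for every division of the teams
into two non-empty groups, the games between the groups have total
fitted variance at least $1/32$.

The second illustration shows that Theorem~\ref{th:main} does not
extend to local maxima. Take $p = 1$ and two binary observations, both
successes, with $\eta_1 = \beta$ and
$\eta_2 = (a - \epsilon)\beta - K$, where $0 < \epsilon < a$. As
$K \to \infty$, the function $l^\dagger(\beta) + K$ converges,
uniformly on compact sets, to
\[
  \log G(\beta) + (a - \epsilon)\beta + a\log\omega(\beta).
\]
The limit is strictly concave and is maximized where
$1 - G(\beta) = \epsilon/(1 + 2a)$. So $l^\dagger$ has local maxima
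that converge to this point as $K \to \infty$. Along them $h_1 \to 1$,
while $F$ tends to a value below $\epsilon$. Because $\epsilon$ is
arbitrary, no constant makes~\eqref{main} true at all local maxima.

\section{Concluding remarks}

Inequality~\eqref{main} can be checked after any fit, since the
leverages and the information matrix are by-products of the usual
algorithms. A solution of the penalized score equations that violates
it is not a global maximizer. The check gives only a necessary
condition, and it does not say how to find a global maximizer.

The best constant in Theorem~\ref{th:main} is not determined here. For
the reduced-bias estimator with binary responses, the proof places it
between $16/3$ and $20 + 8\sqrt 2$. It would also be useful to have
conditions on the link that are both necessary and sufficient for the
properties in Table~\ref{tab}.

\section*{Supplementary material}
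\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Two lemmas}

In this section the finitely many vectors $x_j$ span $\Re^p$, the
functions $l$ and $w_j > 0$ are smooth on $\Re^p$, and
$F = \sum_j w_j x_j x_j^\top$. The point $\tilde\beta$ is a global
maximizer of $l^\dagger = l + a\log|F|$, and the $h_j$ are the
leverages at $\tilde\beta$. The Euclidean and Frobenius norms are
written $\|\cdot\|$ and $\|\cdot\|_{\Fr}$.

We use the following theorem of \citet{banach1938}. If $T$ is a
symmetric trilinear form on $\Re^p$ and
$\tau = \max_{\|u\| = 1}|T(u,u,u)|$, then
$|T(u,u',u'')| \le \tau \|u\|\,\|u'\|\,\|u''\|$ for all $u, u', u''$.

\begin{lemma}
  \label{lem:key}
  Suppose that $F$ is the Hessian of a function $\Phi$. Suppose also
  that there is $b > 0$ such that, whenever $0 \le \lambda_j \le h_j$
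  for all $j$, the function
  \[
    l_\lambda = l + a\sum_j \lambda_j \log w_j
  \]
  is bounded above and satisfies $-\nabla^2 l_\lambda \preceq ab F$
  throughout $\Re^p$. Then the vectors
  $q_j = \nabla\log w_j(\tilde\beta)$ satisfy
  \[
    \sum_j h_j\, q_j q_j^\top \preceq (4 + 2\sqrt 2)\, b\, F(\tilde\beta).
  \]
\end{lemma}

\begin{proof}
  The hypotheses and the conclusion are preserved by invertible affine
  changes of $\beta$, so we may assume that $\tilde\beta = 0$ and
  $F(0) = I_p$. Indices with $x_j = 0$ have $h_j = 0$ and can be
  discarded. Put $z_j = w_j(0)^{1/2}x_j$ and $e_j = z_j/\|z_j\|$, so
  that
  \[
    \sum_j z_j z_j^\top = I_p, \qquad \|z_j\|^2 = h_j .
  \]
  The derivative of $F$ at $0$ in the direction $u$ is
  \[
    T_u = \sum_j (q_j^\top u)\, z_j z_j^\top .
  \]
  The form $T(u,u',u'') = (u')^\top T_u u''$ is the third derivative of
  $\Phi$, so it is symmetric in its three arguments. Let
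  $\tau = \max_{\|u\| = 1}|T(u,u,u)|$. The first two steps reduce the
  lemma to a bound on $\tau$, and the last two obtain that bound from
  global optimality.

  \medskip\noindent\emph{Step 1: the second-order condition.}
  Differentiation of the log-determinant gives
  $\nabla l^\dagger(0) = \nabla l_h(0)$ and
  \[
    u^\top \nabla^2 l^\dagger(0)\, u = u^\top \nabla^2 l_h(0)\, u
    + a\Big\{ \sum_j h_j (q_j^\top u)^2 - \|T_u\|_{\Fr}^2 \Big\},
  \]
  where $l_h$ is $l_\lambda$ with $\lambda_j = h_j$. The left side is
  at most zero, and the first term on the right is at least
  $-ab\|u\|^2$. Hence
  \begin{equation}
    \label{local}
    \sum_j \| (q_j^\top u) z_j - T_u z_j \|^2
    = \sum_j h_j (q_j^\top u)^2 - \|T_u\|_{\Fr}^2 \le b\|u\|^2 ,
  \end{equation}
  the equality being obtained by expanding the squares. Put
  $d_j = q_j - T_{e_j}e_j$. By the symmetry of $T$, the component of
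  $(q_j^\top u)z_j - T_u z_j$ along $e_j$ is $h_j^{1/2} d_j^\top u$.
  Keeping only these components in~\eqref{local} gives
  \begin{equation}
    \label{dj}
    \sum_j h_j\, d_j d_j^\top \preceq b I_p .
  \end{equation}

  \medskip\noindent\emph{Step 2: a dimension-free bound for $T_u$.}
  Let $A$ be a symmetric matrix and $f_1, \ldots, f_p$ an orthonormal
  basis. Using the symmetry of $T$ and then the Cauchy--Schwarz
  inequality,
  \[
    \tr(T_u A) = \sum_k T(f_k, Af_k, u)
    = \sum_j (q_j^\top A z_j)(z_j^\top u)
    \le \|u\| \Big\{ \sum_j (q_j^\top A z_j)^2 \Big\}^{1/2}.
  \]
  Now $q_j^\top A z_j = d_j^\top A z_j + T(e_j, e_j, Az_j)$.
  By~\eqref{dj} and by Banach's theorem, respectively,
  \begin{align*}
    \sum_j (d_j^\top A z_j)^2
    &\le \sum_j h_j \|A d_j\|^2 \le b\|A\|_{\Fr}^2 , \\
    \sum_j T(e_j, e_j, Az_j)^2
    &\le \tau^2 \sum_j \|A z_j\|^2 = \tau^2\|A\|_{\Fr}^2 .
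  \end{align*}
  The triangle inequality gives
  $\tr(T_u A) \le (b^{1/2} + \tau)\|u\|\,\|A\|_{\Fr}$. The choice
  $A = T_u$ shows that $\|T_u\|_{\Fr} \le (b^{1/2} + \tau)\|u\|$, and
  then~\eqref{local} yields
  \begin{equation}
    \label{reduce}
    \sum_j h_j (q_j^\top u)^2 \le \{ b + (b^{1/2} + \tau)^2 \}\|u\|^2 .
  \end{equation}
  Since $1 + (1 + \sqrt 2)^2 = 4 + 2\sqrt 2$, it remains to prove that
  $\tau^2 \le 2b$. We may assume that $\tau > 0$.

  \medskip\noindent\emph{Step 3: isolating one direction of the
    determinant.}
  Choose a unit vector $\xi$ with $T(\xi,\xi,\xi) = -\tau$. It
  minimizes the cubic form on the unit sphere, so
  $T_\xi \xi = -\tau\xi$. Let the columns of $U$ be an orthonormal
  basis of the orthogonal complement of $\xi$, and put
  \[
    \lambda_j = \|U^\top z_j\|^2 = h_j - (z_j^\top\xi)^2 \in [0, h_j],
    \qquad \rho_j(\beta) = w_j(\beta)/w_j(0).
  \]
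  We claim that
  \begin{equation}
    \label{ball}
    \log|U^\top F(\beta) U| \ge \sum_j \lambda_j \log\rho_j(\beta),
  \end{equation}
  where both sides are zero if $p = 1$. This is the Ball--Barthe
  inequality \citep[see][]{barthe1998}, and its proof is short. If $f$
  is a unit eigenvector of $U^\top F(\beta)U$, the eigenvalue is
  $\sum_j \rho_j (f^\top U^\top z_j)^2$, and the coefficients of the
  $\rho_j$ sum to one. By Jensen's inequality its logarithm is at least
  $\sum_j (f^\top U^\top z_j)^2\log\rho_j$. Summation over an
  orthonormal basis of eigenvectors gives~\eqref{ball}.

  By Cramer's rule, $|F| = |U^\top F U|/(\xi^\top F^{-1}\xi)$. Since
  $0$ is a global maximizer, \eqref{ball} implies that for every
  $\beta$,
  \begin{equation}
    \label{global}
    0 \ge l^\dagger(\beta) - l^\dagger(0)
    \ge l_\lambda(\beta) - l_\lambda(0) - a\log\{\xi^\top F(\beta)^{-1}\xi\}.
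  \end{equation}
  Also $\nabla l_h(0) = 0$, so the symmetry of $T$ gives
  \[
    \nabla l_\lambda(0) = -a\sum_j (z_j^\top\xi)^2 q_j
    = -a\,T_\xi\xi = a\tau\xi .
  \]
  Define
  \[
    D(\beta) = \Phi(\beta) - \Phi(0) - \beta^\top\nabla\Phi(0), \qquad
    \Psi(\beta) = a\tau\,\xi^\top\beta - ab\,D(\beta).
  \]
  The function $l_\lambda - l_\lambda(0) - \Psi$ is convex by
  hypothesis, and it vanishes at $0$ together with its gradient. Hence
  $\Psi \le l_\lambda - l_\lambda(0)$. It follows that $\Psi$ is
  bounded above and, by~\eqref{global}, that
  \begin{equation}
    \label{diffineq}
    \xi^\top F(\beta)^{-1}\xi \ge \exp\{\Psi(\beta)/a\}
    \qquad (\beta \in \Re^p).
  \end{equation}

  \medskip\noindent\emph{Step 4: integration along a profile path.}
  For $0 < t \le a\tau$ put $\theta = t/(a\tau)$, so that
  \[
    \Psi(\beta) - t\,\xi^\top\beta
    = (1 - \theta)\Psi(\beta) - \theta\, ab\, D(\beta).
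  \]
  The function $D$ is strictly convex with a minimum at $0$, so it
  tends to infinity with $\|\beta\|$. Because $\Psi$ is bounded above,
  the displayed function tends to $-\infty$. It is strictly concave, so
  it has a unique maximizer $\beta_t$, characterized by
  $\nabla\Psi(\beta_t) = t\xi$. In particular $\beta_{a\tau} = 0$. As
  $\nabla^2\Psi = -abF$ is invertible, $\beta_t$ is differentiable in
  $t$, with derivative $-F(\beta_t)^{-1}\xi/(ab)$. Therefore,
  by~\eqref{diffineq},
  \[
    \frac{d}{dt}\, e^{-\Psi(\beta_t)/a}
    = \frac{t}{a^2 b}\;\xi^\top F(\beta_t)^{-1}\xi\; e^{-\Psi(\beta_t)/a}
    \ge \frac{t}{a^2 b}.
  \]
  Integrating from $\epsilon > 0$ to $a\tau$ and using $\Psi(0) = 0$,
  \[
    1 > 1 - e^{-\Psi(\beta_\epsilon)/a}
    \ge \frac{a^2\tau^2 - \epsilon^2}{2a^2 b}.
  \]
  Letting $\epsilon \to 0$ gives $\tau^2 \le 2b$, and the lemma follows
  from~\eqref{reduce}.
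\end{proof}

\begin{lemma}
  \label{lem:basis}
  Write $w_j = w_j(\tilde\beta)$, and let $v_j > 0$ be numbers such
  that $\sum_j h_j (w_j/v_j)\, x_j x_j^\top \preceq C F(\tilde\beta)$.
  \begin{itemize}
  \item[i)] For every subspace $L$,
    $\sum_{x_j \notin L} v_j \ge (p - \dim L)/C$.
  \item[ii)] For any numbers $\gamma_j > 0$, some basis $B$ satisfies
    $\sum_{j \in B}\gamma_j \le C\sum_j v_j\gamma_j$.
  \end{itemize}
\end{lemma}

\begin{proof}
  After a linear transformation of the $x_j$, we may assume that
  $F(\tilde\beta) = I_p$. Let $P$ be the orthogonal projection onto the
  orthogonal complement of $L$, and put $k = p - \dim L$. Then
  $k = \tr P = \sum_{x_j \notin L} w_j\|Px_j\|^2$. Since
  $w_j\|Px_j\|^2 \le h_j$, the Cauchy--Schwarz inequality gives
  \[
    k^2 \le \Big(\sum_{x_j \notin L} v_j\Big)
    \sum_j h_j \frac{w_j}{v_j}\|Px_j\|^2
    \le \Big(\sum_{x_j \notin L} v_j\Big)\, Ck ,
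  \]
  which proves i).

  For ii), use the greedy construction of a basis: examine the indices
  in increasing order of $\gamma_j$, and retain $j$ if $x_j$ is not in
  the span of the vectors already retained. For $t > 0$, the retained
  vectors with $\gamma_j \le t$ form a basis of
  $L_t = \mathrm{span}\{x_j : \gamma_j \le t\}$. By i),
  \[
    \#\{j \in B : \gamma_j > t\} = p - \dim L_t
    \le C\sum_{j:\,\gamma_j > t} v_j .
  \]
  Integration over $t \in (0,\infty)$ gives ii).
\end{proof}

\section{Proofs of Theorems 1--6 and Corollary 1}

\subsection{Existence of a maximizer}
\label{exist}

We follow the argument of \citet{ogawa2023}. The Cauchy--Binet formula
gives
\begin{equation}
  \label{cb}
  |F(\beta)| = \sum_B |X_B|^2 \prod_{j \in B} w_j(\beta).
\end{equation}
For each basis $B$, $\max_{j \in B}|x_j^\top\beta| \to \infty$ as
$\|\beta\| \to \infty$. In the binomial and multinomial models
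$l \le 0$, and each $w_j$ is bounded and tends to zero as
$|x_j^\top\beta| \to \infty$. For the multinomial model this is because
$\pi_{ik}\pi_{ik'} \le \exp\{-|\log(\pi_{ik}/\pi_{ik'})|\}$. In the
Poisson model, $e^{l/a}\prod_{i \in B}w_i$ is the product over all $i$
of the bounded factors
$\exp[\{y_i/a + 1_B(i)\}\eta_i - e^{\eta_i}/a]$, and a factor with
$i \in B$ tends to zero as $|\eta_i| \to \infty$. In all cases,
therefore, $l^\dagger(\beta) \to -\infty$ as $\|\beta\| \to \infty$,
and the continuous function $l^\dagger$ attains its supremum.

\subsection{Proof of Theorem~\ref{th:main}}

Here $F$ is the Hessian of $-l$. Also $(\log\omega)' = 1 - 2G$ and
$(\log\omega)'' = -2\omega$. If $0 \le \lambda_i \le h_i \le 1$, then
$l_\lambda$ is bounded above, and at every $\beta$,
\[
  -\nabla^2 l_\lambda = \sum_i (m_i + 2a\lambda_i)\,\omega(\eta_i)\,x_i x_i^\top
  \preceq (1 + 2a/m_*) F .
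\]
So Lemma~\ref{lem:key} applies with $b = 1/a + 2/m_*$ and
$q_i = (1 - 2\pi_i)x_i$. From
$1 = (1 - 2\pi_i)^2 + 4\pi_i(1 - \pi_i)$ we obtain
\[
  \sum_i h_i x_i x_i^\top
  = \sum_i h_i q_i q_i^\top + 4\sum_i \frac{h_i}{m_i}\, w_i x_i x_i^\top
  \preceq \left( \frac{4 + 2\sqrt 2}{a} + \frac{12 + 4\sqrt 2}{m_*} \right)
  F(\tilde\beta),
\]
which implies~\eqref{main}.

For the last assertion, take $n = p$, $m_i = m_*$ and $y_i = 0$ for all
$i$. Every leverage is one and, by~\eqref{haldane}, all weights have
the same value $w$, where
\begin{equation}
  \label{lower}
  \frac1w = \frac{(m_* + 2a)^2}{a m_*(m_* + a)}
  \ge \frac{m_* + 3a}{a m_*} = \frac1a + \frac{3}{m_*}.
\end{equation}
For these data, \eqref{main} requires a constant of at least $1/w$.
\qed

\subsection{Proof of Corollary~\ref{cor:se}}

Draw a random basis $B$ with probability proportional to its term
in~\eqref{cb} at $\tilde\beta$. This is the usual determinantal
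distribution on bases \citep{lyons2003}. Differentiating the logarithm
of~\eqref{cb} with respect to $\log w_j$ shows that $j \in B$ with
probability $h_j$. Hence
\[
  Q = \sum_j h_j x_j x_j^\top = E(X_B^\top X_B).
\]
On positive definite matrices, $\log|Q|$ is concave and
$c^\top Q^{-1}c$ is convex in $Q$. By~\eqref{main} and Jensen's
inequality,
\[
  \log|C F(\tilde\beta)| \ge \log|Q| \ge E\log|X_B|^2 , \qquad
  s(c)^2 \le C\, c^\top Q^{-1}c \le C\, E\|X_B^{-\top}c\|^2 .
\]
Both assertions follow. \qed

\subsection{Proof of Theorem~\ref{th:shrink}}

By Theorem~\ref{th:main}, Lemma~\ref{lem:basis} applies with
$v_i = w_i = m_i\pi_i(1 - \pi_i)$. Take
$\gamma_i = 1/\{\pi_i(1 - \pi_i)\}$, so that
$\sum_i v_i\gamma_i = N$. This proves i) and ii). For the data used
in~\eqref{lower}, the sum in i) equals $kw$ when $L$ is spanned by
$p - k$ rows of $X$, and the sum in ii) equals $N/w$. So both parts
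require a constant of at least $1/w > C/7$. \qed

\subsection{Proof of Theorem~\ref{th:range}}

The upper bound for $s(c)^2$ is Corollary~\ref{cor:se}. For the
estimate, let $B$ be the basis in Theorem~\ref{th:shrink}~ii). Since
$1/\omega(\eta) = 2 + e^\eta + e^{-\eta}$, we have
$|x_i^\top\tilde\beta| \le \log(C_a N)$ for $i \in B$. Therefore
\[
  |c^\top\tilde\beta| = |(X_B^{-\top}c)^\top X_B\tilde\beta|
  \le R_1(c)\log(C_a N).
\]

For the first lower bound, choose a basis $B$ in $\mathcal X$ that
attains $R_1(c)$, and place $m = \lfloor N/p \rfloor$ trials at each of
its elements. Let $y_i = m$ if the corresponding component of
$X_B^{-\top}c$ is positive, and $y_i = 0$ otherwise.
By~\eqref{haldane}, $c^\top\tilde\beta = R_1(c)\log(1 + m/a)$. For the
second, choose a basis that attains $R_2(c)$ and observe one failure at
each of its elements. Then $s(c)^2 = R_2(c)^2/w$, with $w$ as
in~\eqref{lower} for $m_* = 1$. \qed

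\subsection{Proof of Theorem~\ref{th:fail}}

Write $\bar G = 1 - G$. For the probit and complementary log-log links,
take the data of Example~\ref{three} and let $M \to \infty$. Then
\[
  |F| = w_1(w_2 + w_3) + 4w_2w_3, \qquad
  w_1 = M\omega(\eta_1), \quad w_2 = \omega(\eta_2), \quad
  w_3 = \omega(\eta_3).
\]
By symmetry we may assume that $\tilde\beta_2 \ge 0$. For fixed $K$,
the supremum of $l^\dagger$ over $\beta_1 \le K$ is at most
$M\log G(K) + a\log M + O(1)$, whereas its value at $(K+1, 0)$ is at
least $M\log G(K+1) - O(1)$. Hence $t = \tilde\beta_1 \to \infty$.

We show that $\tilde\beta_1 - \tilde\beta_2 \to \infty$ as well.
Otherwise it is at most some $K$ along a subsequence, on which
$\eta_2(\tilde\beta) \ge 2t - K$. Put $\epsilon = 1/(2 + a)$ and
$\beta' = (t, (1 - \epsilon)t)^\top$, whose linear predictors are $t$,
$(2 - \epsilon)t$ and $\epsilon t$. For both links $\omega$ is bounded,
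and it is decreasing for large $\eta$, because $(\log\omega)'$ is
asymptotic to $-\eta$ and to $-e^\eta$, respectively. For large $t$ we
thus have $w_2(\beta') \ge w_2(\tilde\beta)$. With
$S = w_1(\tilde\beta) + 4w_2(\tilde\beta)$, it follows that
$|F(\beta')| \ge S\,\omega(\epsilon t)$ and
$|F(\tilde\beta)| \le 2S\sup\omega$. Consequently
\[
  l^\dagger(\beta') - l^\dagger(\tilde\beta)
  \ge \log\bar G\{(2 - \epsilon)t\} + \log\bar G(\epsilon t)
  + a\log\omega(\epsilon t) - \log\bar G(2t - K) - O(1).
\]
For the probit link, $\log\bar G(\eta)$ and $\log\omega(\eta)$ are both
$-\eta^2/2 + O(\log\eta)$, so the right side is
$3\epsilon t^2/2 + O(t)$. For the complementary log-log link they are
both $-e^\eta + O(\eta)$, so the right side is asymptotic to
$e^{2t - K}$. In either case it is eventually positive, contradicting
the optimality of $\tilde\beta$.

Thus $\eta_2(\tilde\beta) \ge \eta_3(\tilde\beta) \to \infty$. The sum
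in Theorem~\ref{th:shrink}~i), with $L$ spanned by $x_1$, tends to
zero. Moreover
$(F^{-1})_{22} \ge 1/F_{22} = 1/(w_2 + w_3) \to \infty$ at
$\tilde\beta$. The log-log case follows on exchanging successes with
failures and $\beta$ with $-\beta$.

For the cauchit link and $\eta > 0$, $\bar G(\eta)$ is a positive
multiple of $\arctan(1/\eta)$ and $g(\eta)$ is a positive multiple of
$1/(1 + \eta^2)$. Hence
\begin{equation}
  \label{cauchit}
  \bar G(\eta) = \eta^{-1}A_1(1/\eta), \qquad
  \omega(\eta) = \eta^{-3}A_2(1/\eta),
\end{equation}
where $A_1$ and $A_2$ are smooth and positive in a neighbourhood of
zero. Take a model with only an intercept, and $M$ successes in $M$
trials. The comparison used above shows that
$\tilde\beta \to \infty$. The score equation is
$Mg/G = -a(\log\omega)'$, so at $\tilde\beta$,
\[
  F = \frac{M g^2}{G\bar G} = -a(\log\omega)'\,\frac{g}{\bar G}
  \sim \frac{3a}{\tilde\beta^2} \to 0 .
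\]
The standard error therefore diverges. \qed

\subsection{Proof of Theorem~\ref{th:links}}

The matrix $F$ is the Hessian of $\sum_i m_i\Omega(\eta_i)$, where
$\Omega'' = \omega$. If $0 \le \lambda_i \le 1$, then $l_\lambda$ is
bounded above, and the first condition in~\eqref{linkcond} gives
\[
  -\nabla^2 l_\lambda
  \preceq K_1\sum_i (m_i + a\lambda_i)\,\omega(\eta_i)\,x_i x_i^\top
  \preceq K_1(1 + a)F .
\]
So Lemma~\ref{lem:key} applies with $b = K_1(1 + 1/a)$ and
$q_i = \varphi'(\eta_i)x_i$. Put $v_i = m_i\pi_i(1 - \pi_i)$. The
second condition in~\eqref{linkcond} gives, at $\tilde\beta$,
\[
  \sum_i h_i\frac{w_i}{v_i}\,x_i x_i^\top
  \preceq K_2\sum_i h_i\{ q_i q_i^\top + \omega(\eta_i)x_i x_i^\top \}
  \preceq K_2(7b + 1)F(\tilde\beta).
\]
Lemma~\ref{lem:basis} with $\gamma_i = 1/\{\pi_i(1 - \pi_i)\}$ now
gives both parts of Theorem~\ref{th:shrink}.

For the cauchit link, \eqref{cauchit} shows that, as
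$\eta \to \infty$,
\[
  (\log\bar G)'' = \eta^{-2} + O(\eta^{-3}), \qquad
  \varphi' = -3\eta^{-1} + O(\eta^{-2}), \qquad
  \varphi'' = 3\eta^{-2} + O(\eta^{-3}).
\]
Also $(\log G)'' = g'/G - (g/G)^2 = O(\eta^{-3}) = O(\omega)$ and
$\omega/(G\bar G) = O(\eta^{-2})$. So~\eqref{linkcond} holds with
suitable constants for large positive $\eta$. It holds for large
negative $\eta$ because $G(-\eta) = \bar G(\eta)$, and on compact
intervals because $\omega$ is positive and all the functions involved
are continuous. \qed

\subsection{Proof of Theorem~\ref{th:multi}}

Existence was proved in Section~\ref{exist}, and in both models $F$ is
the Hessian of $-l$. In the Poisson model,
$l_\lambda = \sum_i\{(y_i + a\lambda_i)\eta_i - e^{\eta_i}\}$ is
bounded above and has Hessian $-F$. Lemma~\ref{lem:key} with $b = 1/a$
and $q_i = x_i$ gives~\eqref{main}.

In the multinomial model, $l_\lambda$ is bounded above and
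$\nabla^2\log\pi_{ik} = -V_i$. Hence
\[
  -\nabla^2 l_\lambda(\beta) = \sum_i (m_i + 2a\Lambda_i)V_i(\beta),
\]
where $\Lambda_i$ is the sum of the $\lambda_j$ that belong to
observation $i$. Normalize so that $F(\tilde\beta) = I_p$, and from now
on evaluate everything at $\tilde\beta$. Since $m_iV_i \preceq I_p$,
the leverages that belong to observation $i$ sum to
$\tr(m_iV_i) \le \rank(V_i) \le r m_i$. Thus $\Lambda_i \le r m_i$, and
Lemma~\ref{lem:key} applies with $b = 1/a + 2r$.

Put $\delta_{ik} = t_{ik} - \sum_{k'}\pi_{ik'}t_{ik'}$. For
$j = (i,k,k')$,
\[
  x_j = \delta_{ik} - \delta_{ik'}, \qquad
  q_j = \delta_{ik} + \delta_{ik'}, \qquad
  h_j = m_i\pi_{ik}\pi_{ik'}\|\delta_{ik} - \delta_{ik'}\|^2 .
\]
Let $Z$ and $Z'$ be independent, each equal to $\delta_{ik}$ with
probability $\pi_{ik}$. They have mean zero and covariance matrix
$V_i$. The contribution of observation $i$ to
$\sum_j h_j(x_j x_j^\top - q_j q_j^\top)$ is therefore
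\[
  -2m_i E\{ \|Z - Z'\|^2 Z (Z')^\top \}
  = 4m_i E\{ Z Z^\top Z' (Z')^\top \} = 4m_iV_i^2 .
\]
Now $m_iV_i^2 \preceq V_i \preceq r m_iV_i$, because $r m_i \ge 1$
unless $V_i = 0$. It follows that
\[
  \sum_j h_j x_j x_j^\top
  \preceq \{ (4 + 2\sqrt 2)(1/a + 2r) + 4r \} I_p
  \preceq (7/a + 18r) I_p ,
\]
which is~\eqref{main}.

The proof of Corollary~\ref{cor:se} uses only~\eqref{main}
and~\eqref{cb}, so it applies to both models. The remaining assertions
follow from Lemma~\ref{lem:basis} with $v_j = w_j$ and, in the
multinomial case, $\gamma_j = 1/(\pi_{ik}\pi_{ik'})$. \qed

\end{document}
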